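\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage{cite}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\proj}{Pr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The alternating direction method of multipliers for prox-regular problems without a smooth block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the classical two-block alternating direction method of multipliers (ADMM) for problems in which both blocks
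may have a nonsmooth nonconvex objective and a nonconvex constraint set. The coupling matrices have full column rank. We
leave the iteration unchanged and increase the penalty parameter whenever the constraint violation after the first
half-step exceeds a threshold of order $n^{-a}$. Suppose that the primal iterates are bounded and that, at their
feasible limit points, the sets are prox-regular, the objectives are weakly convex, and the basic constraint
qualification holds. For $3/4 < a \le 1$, suitable growth factors and any starting point, we prove that either all limit
points are KKT points, or all of them are infeasible blockwise minimisers of the constraint violation. Nothing is
assumed about the multipliers. For semialgebraic data weak convexity can be dropped, if stationarity is understood in
the sense of Clarke. For $3/4 < a < 1$ the penalty parameter stays bounded under second order conditions. Finally, we
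consider the distance between the boundaries of two ellipsoids. We show that both penalty updating rules proposed by
Dolgopolik for this problem can fail, whereas the new rule with $0 < a < 1/2$ always makes finitely many updates and
drives the KKT residual to zero.
\end{abstract}

\section{Introduction}

The alternating direction method of multipliers (ADMM) is most useful when a difficult problem can be split into two
tractable parts. Typical examples are a manifold constraint combined with a nonsmooth regulariser and bounds on the
variables, or a consensus problem in which every agent has its own nonconvex constraints. In such applications both
parts can be nonsmooth or constrained. The basic convergence results for the nonconvex ADMM
\cite{LiPong,HongLuoRazaviyayn,WangYinZeng,ThemelisPatrinos} do not cover this case. They require, in one form or
another, an unconstrained block with a Lipschitz continuous gradient, which is used to estimate the change of the
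multiplier by the change of the primal variables. The adaptive schemes of \cite{BolteSabachTeboulle} rely on
smoothness in a similar way.

Several approaches to problems without a smooth block are known. One can assume that the multipliers converge
\cite{Magnusson}. One can modify the method, either by proximal terms and damped or conditional multiplier updates, if
the constraint sets are convex \cite{ZhangLuo,KongMonteiro,MaiaMonteiroSilva}, or by a slack block and an outer
augmented Lagrangian loop \cite{SunSun}. Recent results for a large fixed penalty parameter are local \cite{XieYangLi},
or control the multipliers by additional conditions on subgradients, such as graph subtransversality
\cite{FixedParameter} and normal compatibility \cite{SiDengHuang}. A large fixed penalty parameter alone is not a remedy.
For zero objective functions the ADMM becomes the Douglas--Rachford iteration for two sets, which does not depend on this
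parameter and can cycle \cite{BauschkeNoll}.

The situation is much better for safeguarded augmented Lagrangian methods, which minimise over all variables at once. Their
limit points are stationary for the infeasibility measure, the feasible ones are KKT points under a constraint
qualification, and the penalty parameter is bounded under second order conditions \cite{BirginMartinez}. These methods
use Powell's rule \cite{Powell}, by which the penalty parameter is increased unless the infeasibility decreases by a
fixed factor. Dolgopolik \cite{Dolgopolik} transferred this rule to the ADMM for finding the distance between the
boundaries of two ellipsoids. He obtained convergence results that are conditional on the behaviour of the generated
sequence, observed that the rule performs badly, and replaced it by a heuristic in which updates are suppressed below a
fixed threshold. The analysis of the heuristic and a convergence theory for an unbounded penalty parameter were left
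open.

The main goal of this paper is to obtain, for the unmodified ADMM, a convergence theory of the same type as that of
augmented Lagrangian methods. Our rule combines two ingredients of \cite{Dolgopolik}, namely the constraint violation
measured between the two half-steps and a threshold, but the threshold now decreases as $n^{-a}$. We suppose that the
coupling matrices have full column rank and that the primal iterates are bounded. At feasible limit points we require
prox-regular sets, weakly convex objectives and the basic constraint qualification. For $3/4 < a \le 1$ and suitable
growth factors we prove that all limit points are KKT points, unless all of them are infeasible blockwise minimisers of
the constraint violation (Theorem~\ref{thm:Main}). The starting point and the initial penalty parameter are arbitrary, and
the multipliers are neither safeguarded nor assumed to be bounded. We know of no earlier result of this kind for the
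classical iteration with two nonconvex constraint sets. For $3/4 < a < 1$ the penalty parameter is bounded under second
order conditions (Theorem~\ref{thm:Bounded}). For semialgebraic data, Clarke stationarity is obtained for all
$0 < a \le 1$ without weak convexity (Theorem~\ref{thm:Semialgebraic}).

For the distance between the boundaries of ellipsoids we show that the new rule with $0 < a < 1/2$ works for all data
(Theorem~\ref{thm:Ellipsoids}), and that neither rule of \cite{Dolgopolik} does. With a large initial penalty parameter,
Powell's rule freezes the method next to its starting point (Proposition~\ref{prop:Powell}). A fixed threshold admits
persistent oscillations for an open set of problems and starting points (Proposition~\ref{prop:Cycle}).

Some of our tools are known. Lemma~\ref{lem:Capture} is a perturbed version of the local linear convergence of the
Douglas--Rachford iteration for transversal sets \cite{HesseLuke,Phan}. Inequality \eqref{eq:Monotone} is a weakly convex
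version of the monotonicity of the ADMM residual \cite{HeYuan}. The role of the divergence of the series of reciprocal
penalty parameters was recognised for a convex matrix recovery problem in \cite{LinChenMa}, and decreasing feasibility
tolerances were used in augmented Lagrangian methods in \cite{ConnGouldToint}. The estimate that replaces the smoothness
of a block is inequality \eqref{eq:ByParts}, which bounds the multiplier increments on average.

Section~\ref{sect:General} treats the general problem. The method is described in Subsection~\ref{subsect:Method} and
analysed in Subsection~\ref{subsect:Analysis}, while Subsections~\ref{subsect:Bounded} and \ref{subsect:Semialgebraic}
deal with the boundedness of the penalty parameter and with semialgebraic data. Section~\ref{sect:Ellipsoids} contains the
results on ellipsoids.

\section{Penalty updates: the general case}
\label{sect:General}

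We consider the problem
\begin{equation} \label{prob:General}
  \min_{(x, y)} \: f(x) + g(y) \quad \text{subject to} \quad A x + B y = c, \quad x \in X, \quad y \in Y.
\end{equation}
The functions $f \colon \mathbb{R}^{d_1} \to \mathbb{R}$ and $g \colon \mathbb{R}^{d_2} \to \mathbb{R}$ are locally
Lipschitz continuous, the sets $X$ and $Y$ are nonempty and closed, $c \in \mathbb{R}^l$, and the matrices $A$ and $B$
have full column rank. No relation between the ranges of these matrices is imposed.

Let $\partial$ and $N$ denote the limiting subdifferential and the limiting normal cone \cite{RockafellarWets}. Put
$$
  F(x) = \partial f(x) + N_X(x), \qquad G(y) = \partial g(y) + N_Y(y).
$$
The mappings $\partial f$ and $\partial g$ are locally bounded, and $N_X$, $N_Y$, $F$, $G$ have closed graphs. A feasible
point $(x, y)$ is a \textit{KKT point} with multiplier $\lambda$, if $A^T \lambda \in F(x)$ and $B^T \lambda \in G(y)$. We
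then call $(x, y, \lambda)$ a KKT triple. A feasible point $(x^*, y^*)$ is called \textit{regular}, if there is
$\rho > 0$ for which the following conditions hold.
\begin{itemize}
\item[(A1)] (Weak convexity.) The functions $f + \rho \| \cdot \|^2$ and $g + \rho \| \cdot \|^2$ are convex near $x^*$
and $y^*$, respectively.

\item[(A2)] (Prox-regularity \cite{PoliquinRockafellarThibault}.) One has
$\langle \nu, x' - x \rangle \le \rho \| \nu \| \| x' - x \|^2$ for all $x, x' \in X$ near $x^*$ and all
$\nu \in N_X(x)$, and the same is true of $Y$ near $y^*$.

\item[(A3)] (Basic constraint qualification.) If $A^T \lambda \in N_X(x^*)$ and $B^T \lambda \in N_Y(y^*)$, then
$\lambda = 0$.
\end{itemize}
Condition (A1) holds for sums of convex functions and $C^2$ functions. Condition (A2) holds for convex sets, for $C^2$
manifolds, and for sets given by $C^2$ constraints that satisfy the Mangasarian--Fromovitz condition. Condition (A3) does
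not require the multiplier to be unique.

\subsection{The alternating direction method of multipliers}
\label{subsect:Method}

One iteration of the ADMM with penalty parameter $\tau_n$ reads
\begin{equation} \label{eq:ADMM}
\begin{split}
  x^{n + 1} &\in \argmin_{x \in X} \Big\{ f(x) - \langle \lambda^n, A x \rangle
  + \frac{\tau_n}{2} \| A x + B y^n - c \|^2 \Big\}, \\
  y^{n + 1} &\in \argmin_{y \in Y} \Big\{ g(y) - \langle \lambda^n, B y \rangle
  + \frac{\tau_n}{2} \| A x^{n + 1} + B y - c \|^2 \Big\}, \\
  \lambda^{n + 1} &= \lambda^n - \tau_n (A x^{n + 1} + B y^{n + 1} - c).
\end{split}
\end{equation}
We suppose that the minima are attained, as is the case when $f$ and $g$ are bounded below on $X$ and $Y$. Any minimisers
may be chosen. Denote
$$
  w^n = A x^{n + 1} + B y^n - c, \quad r^n = A x^n + B y^n - c, \quad
  p^n = \lambda^n - \tau_n w^n, \quad \varepsilon_n = \tau_n \| w^n \|.
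$$
The optimality conditions for the two subproblems give
\begin{equation} \label{eq:Inclusions}
  A^T p^n \in F(x^{n + 1}), \qquad B^T \lambda^n \in G(y^n) \qquad \forall n \ge 1.
\end{equation}
Hence the KKT residual
$$
  \res(x, y, \lambda) = \| A x + B y - c \| + \dist(A^T \lambda, F(x)) + \dist(B^T \lambda, G(y))
$$
satisfies $\res(x^{n + 1}, y^n, \lambda^n) \le (\tau_0^{-1} + \| A \|) \varepsilon_n$. In practice one stops when
$\varepsilon_n$ is small. We study the infinite sequence generated by Algorithm~\ref{alg:Main}.

\begin{algorithm}[ht]
\caption{The ADMM with a decreasing infeasibility threshold.}
\label{alg:Main}

\noindent\textbf{Step~1.} {Choose $y^0 \in Y$, $\lambda^0 \in \mathbb{R}^l$, $\tau_0 > 0$, $\varkappa > 0$, $a \ge 0$,
and growth factors $\{ \beta_j \}$ with $\beta := \inf_j \beta_j > 1$. Set $n := 0$ and $j := 0$.}

\noindent\textbf{Step~2.} {Compute $x^{n + 1}$, $y^{n + 1}$ and $\lambda^{n + 1}$ by \eqref{eq:ADMM}.}

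\noindent\textbf{Step~3.} {If $\| w^n \| \le \varkappa_n := \varkappa (n + 1)^{-a}$, put $\tau_{n + 1} = \tau_n$.
Otherwise, put $\tau_{n + 1} = \beta_j \tau_n$ and $j := j + 1$.}

\noindent\textbf{Step~4.} {Set $n := n + 1$ and go to \textbf{Step~2}.}
\end{algorithm}

The choice $a = 4/5$, $\beta_j = (j + 2)^2$ is admissible in all three theorems of this section.

\subsection{Analysis of the method}
\label{subsect:Analysis}

By limit points we mean, unless stated otherwise, those of the sequence $\{ (x^{n + 1}, y^n) \}$.

\begin{theorem} \label{thm:Main}
Let $0 < a \le 1$. Suppose that the sequence $\{ (x^{n + 1}, y^n) \}$ generated by Algorithm~\ref{alg:Main} is bounded and
that its feasible limit points are regular. Then one of the following alternatives holds.
\begin{itemize}
\item[\rm(I)] All limit points are infeasible. If $\sum_j 1 / \beta_j < \infty$, then each limit point $(x^*, y^*)$ is a
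blockwise minimiser of the constraint violation:
$$
  \| A x^* + B y^* - c \| = \min_{x \in X} \| A x + B y^* - c \| = \min_{y \in Y} \| A x^* + B y - c \|.
$$

\item[\rm(II)] All limit points are feasible. Along some subsequence, $\varepsilon_n \to 0$ and
$(x^{n + 1}, y^n, \lambda^n)$ converges to a KKT triple. If $a > 3/4$, then every limit point is a KKT point.
\end{itemize}
\end{theorem}

\begin{remark}
The assumptions can be guaranteed in terms of the data alone. Boundedness is automatic for compact $X$ and $Y$. Suppose
that $X$ and $Y$ satisfy (A2) at all their points and are countable unions of $C^{\infty}$ manifolds, as semialgebraic
sets are. Then for almost every $c$ condition (A3) holds at all feasible points. Indeed, by Sard's theorem almost every
$c$ is a regular value of the map $(x, y) \mapsto A x + B y$ on every product of these manifolds. By (A2), the normal
cones are orthogonal to the tangent spaces of the manifolds. A vector $\lambda$ as in (A3) is therefore orthogonal to all
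of $\mathbb{R}^l$.

Note also that infeasible blockwise minimisers do not exist, if $X$ and $Y$ are convex and the problem is feasible, or if
$A X = \mathbb{R}^l$.
\end{remark}

Let us simplify the notation for the proofs. Replace $X$ by $A X$ and $f$ by $f \circ A^{\dagger}$, where $A^{\dagger}$ is
a left inverse of $A$. Similarly, replace $Y$ by $c - B Y$ and $g$ by $g(B^{\dagger}(c - \cdot))$. A vector $p$ belongs to
the new set $F(A x)$ if and only if $A^T p$ belongs to the old set $F(x)$, and the same relation holds for the normal
cones. The second block is analogous. Thus this change of variables preserves the iterations, the KKT points and
conditions (A1)--(A3), and we may suppose that $A = I$, $B = - I$ and $c = 0$. Put
$$
  \Omega = X \cap Y, \qquad \varphi = f + g, \qquad s^n = y^{n + 1} - y^n, \qquad u^n = \lambda^n / \tau_n.
$$
Then $w^n = x^{n + 1} - y^n = s^n + r^{n + 1}$, $p^n \in F(x^{n + 1})$, $- \lambda^n \in G(y^n)$, and
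\begin{equation} \label{eq:Prox}
\begin{split}
  x^{n + 1} &\in \argmin_{x \in X} \Big\{ \frac{f(x)}{\tau_n} + \frac{1}{2} \| x - y^n - u^n \|^2 \Big\}, \\
  y^{n + 1} &\in \argmin_{y \in Y} \Big\{ \frac{g(y)}{\tau_n} + \frac{1}{2} \| y - x^{n + 1} + u^n \|^2 \Big\}.
\end{split}
\end{equation}
We identify a feasible point $(z, z)$ with $z \in \Omega$ and denote by $K \subseteq \Omega$ the compact set of feasible
limit points. It is nonempty if and only if $\liminf \| w^n \| = 0$. The letter $C$ stands for positive constants that may
change from line to line. They may depend on the sequence as a whole, but not on the iteration indices. The assumptions of
Theorem~\ref{thm:Main} are in force in the next three lemmas.

\begin{lemma} \label{lem:Uniform}
Let $K \ne \emptyset$. There are $\delta > 0$ and $\rho \ge 1$ such that the following statements hold with
$U = \{ z \mid \dist(z, K) < \delta \}$.
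\begin{itemize}
\item[\rm(a)] If $x \in X \cap U$, $x' \in X$, $\| x' - x \| < \delta$ and $p \in F(x)$, then
$$
  \langle p, x' - x \rangle \le f(x') - f(x) + \rho (1 + \| p \|) \| x' - x \|^2.
$$
The same is true for $g$, $Y$ and $G$.

\item[\rm(b)] If $x \in X \cap U$, $y \in Y \cap U$, $\| x - y \| < \delta$, $p \in F(x)$ and $- \lambda \in G(y)$, then
$\| \lambda \| \le \rho (1 + \| p - \lambda \|)$.

\item[\rm(c)] If $y \in Y \cap U$, then $\dist(y, \Omega) \le \rho \dist(y, X)$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $K$ is compact, it suffices to prove each statement in a neighbourhood of a given point $z \in K$. For (a), write
$p$ as the sum of a subgradient, which is bounded, and a normal vector, and apply (A1) and (A2).

If (b) fails in every neighbourhood of $z$ and for every $\rho$, there are $x_k, y_k \to z$, $p_k \in F(x_k)$ and
$- \lambda_k \in G(y_k)$ with $\| \lambda_k \| > k (1 + \| p_k - \lambda_k \|)$. Any limit point $\nu$ of
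$\lambda_k / \| \lambda_k \|$ satisfies $\nu \in N_X(z)$ and $- \nu \in N_Y(z)$, which contradicts (A3).

Statement (c) follows from a standard fact (see, e.g., \cite{KrugerLukeThao}): if $X$ and $Y$ are closed and
$N_X(z) \cap (- N_Y(z)) = \{ 0 \}$, then $\dist(\cdot, X \cap Y) \le C (\dist(\cdot, X) + \dist(\cdot, Y))$ near $z$.
\end{proof}

The next lemma shows that, once the method comes close to the feasible set with a large penalty parameter, it stays
there. Define
$$
  \zeta_n = \big( \dist(y^n, \Omega)^2 + \| u^n \|^2 \big)^{1/2}, \qquad \theta_n = \zeta_n + 1 / \tau_n.
$$

\begin{lemma} \label{lem:Capture}
Let $K \ne \emptyset$ and $\tau_n \to \infty$. There are $q \in (0, 1)$, $M > 0$ and $n_0$ such that
\begin{equation} \label{eq:Capture}
  \| w^n \| + \| s^n \| + \| r^{n + 1} \| \le C \theta_n, \qquad
  \zeta_{n + 1} \le q \zeta_n + (1 - q) \frac{M}{\tau_n} \qquad \forall n \ge n_0.
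\end{equation}
In particular, $w^n \to 0$ and $s^n \to 0$. Moreover, $\sum_n 1 / \tau_n = \infty$.
\end{lemma}

\begin{proof}
Let $z$ be a nearest point of $\Omega$ to $y^n$. All such points and all iterates lie in a fixed ball, on which $f$ and $g$
are Lipschitz continuous. Comparing $x^{n + 1}$ with $z$ in \eqref{eq:Prox} one gets
$$
  \frac{1}{2} \| x^{n + 1} - z \|^2 \le \langle x^{n + 1} - z, y^n + u^n - z \rangle
  + \frac{C}{\tau_n} \| x^{n + 1} - z \|.
$$
Hence $\| x^{n + 1} - z \| \le C \theta_n$. In the same way, $\| y^{n + 1} - z \| \le C \theta_n$. This proves the first
inequality in \eqref{eq:Capture} and shows that $\| p^n \| + \| \lambda^{n + 1} \| \le C \tau_n \theta_n$.

By the definition of $K$, there is $\delta_1 \in (0, \delta / 2)$ such that $\dist(y^n, K) < \delta / 2$ whenever $n$ is
large and $\| w^n \| \le \delta_1$. For such $n$, statements (b) and (c) of Lemma~\ref{lem:Uniform} give
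\begin{equation} \label{eq:Entry}
  \zeta_n \le \rho \big( 2 \| w^n \| + 1 / \tau_n \big), \quad \text{and hence} \quad
  \| w^n \|^2 \ge \frac{\zeta_n^2}{8 \rho^2} - \frac{1}{4 \tau_n^2}.
\end{equation}

Suppose that $n$ is large and $\theta_n$ is small. Then \eqref{eq:Entry} holds, and $x^{n + 1}$ and $y^{n + 1}$ lie in $U$
at a distance less than $\delta$ from $z$. Put $\widetilde{u} = \lambda^{n + 1} / \tau_n$. Then
$u^n = \widetilde{u} + r^{n + 1}$ and $p^n / \tau_n = \widetilde{u} - s^n$. Expanding the squares one obtains the identity
\begin{multline*}
  \| y^{n + 1} - z \|^2 + \| \widetilde{u} \|^2 = \| y^n - z \|^2 + \| u^n \|^2 - \| w^n \|^2 \\
  + \frac{2}{\tau_n} \langle p^n, z - x^{n + 1} \rangle
  + \frac{2}{\tau_n} \langle - \lambda^{n + 1}, z - y^{n + 1} \rangle.
\end{multline*}
The left-hand side is at least $\zeta_{n + 1}^2$, because $\tau_{n + 1} \ge \tau_n$. By Lemma~\ref{lem:Uniform}(a) and
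Lipschitz continuity,
\begin{equation} \label{eq:WeakForm}
  \langle p^n, z - x^{n + 1} \rangle \le C \| z - x^{n + 1} \| + \rho (1 + \| p^n \|) \| z - x^{n + 1} \|^2,
\end{equation}
and the last inner product is estimated in the same way. Together with \eqref{eq:Entry} this yields
$$
  \zeta_{n + 1}^2 \le \Big( 1 - \frac{1}{8 \rho^2} \Big) \zeta_n^2 + C \frac{\theta_n}{\tau_n} + C \theta_n^3.
$$
By Young's inequality, for small $\theta_n$ the right-hand side is at most $q^2 \zeta_n^2 + C / \tau_n^2$, where
$q^2 = 1 - 1 / (16 \rho^2)$. Thus there are $M, \sigma > 0$ such that the second inequality in \eqref{eq:Capture} holds for
all large $n$ with $\zeta_n \le \sigma$.

By \eqref{eq:Entry} and the equality $\liminf \| w^n \| = 0$, there are arbitrarily large $n_0$ with
$\zeta_{n_0} \le \sigma$ and $M / \tau_{n_0} \le \sigma$. By induction, $\zeta_n \le \sigma$ and \eqref{eq:Capture} hold for
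all $n \ge n_0$. In particular, $\theta_n \to 0$.

Suppose that $\sum_n 1 / \tau_n < \infty$. Since $\{ \tau_n \}$ is nondecreasing, $n / \tau_n \to 0$. Then
\eqref{eq:Capture} implies $n \zeta_n \to 0$ and $n \| w^n \| \to 0$. As $a \le 1$, the test on Step~3 is passed for all
large $n$. This contradicts the assumption $\tau_n \to \infty$.
\end{proof}

The multipliers may be large just after an increase of the penalty parameter, so we separate these iterations from the
others. Under the assumptions of Lemma~\ref{lem:Capture} define
$$
  \omega_{n_0} = \zeta_{n_0}, \qquad
  \omega_{n + 1} = q \omega_n + M \Big( \frac{1}{\tau_n} - \frac{1}{\tau_{n + 1}} \Big).
$$
Then $\sum_n \omega_n < \infty$, and $\zeta_n \le M / \tau_n + \omega_n$ by induction. Call an index $n \ge n_0$
\textit{settled}, if $\omega_n \le 1 / \tau_n$. From \eqref{eq:Capture} one gets
\begin{gather}
  \sum_{n \text{ not settled}} \Big( \frac{1}{\tau_n} + \| s^n \| \Big) < \infty, \label{eq:Unsettled} \\
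  \| \lambda^n \| + \| \lambda^{n + 1} \| + \| p^n \| + \varepsilon_n + \tau_n \| s^n \| \le C
  \quad \text{for all settled } n. \label{eq:Settled}
\end{gather}

A \textit{stage} is a maximal set of consecutive indices with the same penalty parameter. The test on Step~3 fails at the
last index of a stage and is passed at all its other indices. Since $\omega_n$ does not increase within a stage, the
settled indices form a final segment of it, which may be empty. A \textit{run} is any set $\{ m, \ldots, k \}$ of
consecutive settled indices from one stage. For a run with penalty parameter $\tau$ put
$$
  W = \sum_{n = m}^k \tau \| w^n \|^2 = \sum_{n = m}^k \frac{\varepsilon_n^2}{\tau}, \qquad
  R = \sum_{n = m}^k \tau \| r^{n + 1} \|^2.
$$
Finally, let $\ell_n = f(x^{n + 1}) + g(y^n) - \langle p^n, w^n \rangle$.

\begin{lemma} \label{lem:Run}
Let $K \ne \emptyset$ and $\tau_n \to \infty$. For every run with sufficiently large $\tau$ one has
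$\| r^{n + 1} \| \le \| w^n \|$ for $m \le n \le k$, and
\begin{gather}
  \ell_k - \ell_m \le - \frac{1}{2} W + 4 R + \frac{\varepsilon_k^2}{\tau}, \label{eq:Descent} \\
  \varepsilon_k^2 + \tau^2 \sum_{n = m}^{k - 1} \| w^{n + 1} - w^n \|^2 \le \varepsilon_m^2 + C W, \label{eq:Monotone} \\
  R \le \frac{C}{\tau} \bigg[ W + (\varepsilon_m^2 + W)^{1/2}
  \Big( \sum_{n = m}^{k + 1} \| \lambda^n - \lambda \|^2 \Big)^{1/2} \bigg]
  \quad \forall \lambda \in \mathbb{R}^l. \label{eq:ByParts}
\end{gather}
The constant $C$ depends neither on the run nor on $\lambda$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:Capture}, for large $\tau$ all points involved lie in $U$, and consecutive ones are closer than $\delta$.
By \eqref{eq:Settled} the corresponding vectors from $F$ and $G$ are bounded. Thus Lemma~\ref{lem:Uniform}(a) applies with
a constant $C$ in place of $\rho (1 + \| p \|)$.

Fix $n$ in the run and write $w = w^n$, $s = s^n$ and $r = r^{n + 1}$, so that $w = s + r$. Apply (a) at $y^n$ and at
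$y^{n + 1}$, and add the results:
\begin{equation} \label{eq:HypoG}
  \tau \langle r, s \rangle = \langle \lambda^n - \lambda^{n + 1}, s \rangle \ge - C \| s \|^2.
\end{equation}
For large $\tau$ this gives $\| w \|^2 \ge \| r \|^2 + \| s \|^2 / 2$. Hence $\| r \| \le \| w \|$ and
$\| s \| \le 2 \| w \|$.

Now let $n < k$ and $w' = w^{n + 1}$. One has
\begin{equation} \label{eq:Increments}
  x^{n + 2} - x^{n + 1} = w' - r, \qquad p^{n + 1} - p^n = \tau (s - w'), \qquad
  \lambda^{n + 1} = p^{n + 1} + \tau w'.
\end{equation}
Put $E = \| w \|^2 + \| w' \|^2$. Statement (a) at $x^{n + 2}$ and at $y^{n + 1}$ yields
\begin{align*}
  \ell_{n + 1} - \ell_n &\le \langle p^{n + 1}, w' - r \rangle - \langle \lambda^{n + 1}, s \rangle
  - \langle p^{n + 1}, w' \rangle + \langle p^n, w \rangle + C E \\
  &= - \tau \| w \|^2 + \tau \langle r, w + w' \rangle + C E.
\end{align*}
Summing over $m \le n < k$ one obtains
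$\ell_k - \ell_m \le - W + \varepsilon_k^2 / \tau + 2 \sqrt{R W} + C W / \tau$. Since $2 \sqrt{R W} \le W / 4 + 4 R$,
inequality \eqref{eq:Descent} follows for large $\tau$.

Statement (a) at $x^{n + 1}$ and at $x^{n + 2}$, together with \eqref{eq:Increments}, gives
$\tau \langle s - w', w' - r \rangle \ge - C E$. Adding \eqref{eq:HypoG} one gets
$\tau \langle w', w - w' \rangle \ge - C E$, that is,
$$
  \| w' \|^2 + \| w' - w \|^2 \le \| w \|^2 + C E / \tau.
$$
Multiplication by $\tau^2$ and summation prove \eqref{eq:Monotone}.

Finally, by \eqref{eq:HypoG}, for $m \le n \le k$ one has
$$
  \tau \| r \|^2 = \tau \langle r, w \rangle - \tau \langle r, s \rangle
  \le \langle \lambda^n - \lambda^{n + 1}, w^n \rangle + C \| w^n \|^2.
$$
Summation by parts gives
$$
  R \le \langle \lambda^m - \lambda, w^m \rangle
  + \sum_{n = m}^{k - 1} \langle \lambda^{n + 1} - \lambda, w^{n + 1} - w^n \rangle
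  - \langle \lambda^{k + 1} - \lambda, w^k \rangle + \frac{C W}{\tau}.
$$
The Cauchy--Schwarz inequality and \eqref{eq:Monotone} now imply \eqref{eq:ByParts}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
\textit{Case 1: $K = \emptyset$.} Then $\liminf \| w^n \| > 0$, and the test on Step~3 fails for all large $n$. Suppose that
$\sum_j 1 / \beta_j < \infty$. Since $u^{n + 1} = (\tau_n / \tau_{n + 1}) (u^n - r^{n + 1})$, the sequence $\{ u^n \}$ is
bounded, and hence $\| u^{n + 1} \| \le C \tau_n / \tau_{n + 1}$. Therefore the numbers $e_n = \| u^n \| + 1 / \tau_n$ are
summable. By \eqref{eq:Prox},
\begin{equation} \label{eq:AlmostProjections}
  \| w^n \|^2 \le \| x - y^n \|^2 + C e_n, \qquad \| r^{n + 1} \|^2 \le \| x^{n + 1} - y \|^2 + C e_n
\end{equation}
for $x \in X$ and $y \in Y$, with $C$ uniform on bounded sets. Taking $x = x^n$ and $y = y^n$ one sees that the sequence
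$\| r^1 \|^2, \| w^1 \|^2, \| r^2 \|^2, \| w^2 \|^2, \ldots$ is nonincreasing up to summable errors. Hence it converges, and
its limit equals $\| x^* - y^* \|^2$ for every limit point $(x^*, y^*)$. Passing to the limit in
\eqref{eq:AlmostProjections} one obtains (I).

\textit{Case 2: $K \ne \emptyset$ and $\{ \tau_n \}$ is bounded.} Then $\| w^n \| \le \varkappa_n$ for large $n$, so that
$\varepsilon_n \to 0$. By Lemma~\ref{lem:Uniform}(b) the multipliers are bounded. Passing to the limit in
\eqref{eq:Inclusions} one obtains all assertions of (II).

\textit{Case 3: $K \ne \emptyset$ and $\tau_n \to \infty$.} By Lemma~\ref{lem:Capture} all limit points are feasible.
Consider a run with $N$ elements and large $\tau$. By \eqref{eq:Settled}, both $|\ell_n - \varphi(y^n)|$ and
$|\varphi(y^{n + 1}) - \varphi(y^n)|$ are at most $C / \tau$ on this run. Thus \eqref{eq:Descent} gives
\begin{equation} \label{eq:DescentPhi}
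  W \le 2 \big( \varphi(y^m) - \varphi(y^{k + 1}) \big) + 8 R + C / \tau.
\end{equation}
In particular, $W \le C + 8 R$. Substituting this into \eqref{eq:ByParts} with $\lambda = 0$ one gets
$R \le (C / \tau) (R + \sqrt{N} + \sqrt{N R})$. Therefore, for large $\tau$,
\begin{equation} \label{eq:RBound}
  R \le C \Big( \frac{\sqrt{N}}{\tau} + \frac{N}{\tau^2} \Big)
  \le \frac{C}{\sqrt{\tau}} \Big( 1 + \frac{N}{\tau} \Big).
\end{equation}

Number the maximal runs with large $\tau$ by $i = 1, 2, \ldots$, and denote the corresponding quantities by $W_i$, $R_i$,
$N_i$ and $\tau_{(i)}$. The numbers $\tau_{(i)}$ grow at least geometrically, so all their negative powers are summable. By
Lemma~\ref{lem:Capture} and \eqref{eq:Unsettled}, $\sum_i N_i / \tau_{(i)} = \infty$, and the total variation of
$\varphi(y^n)$ between the runs is finite. Summing \eqref{eq:DescentPhi} one therefore obtains
\begin{equation} \label{eq:Total}
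  \sum_{i \le J} W_i \le C + 8 \sum_{i \le J} R_i \qquad \forall J \in \mathbb{N}.
\end{equation}
Suppose that $\varepsilon_n \ge \sigma > 0$ for all large settled $n$. Then $W_i \ge \sigma^2 N_i / \tau_{(i)}$ for large
$i$, and \eqref{eq:RBound}, \eqref{eq:Total} imply $\sum_i N_i / \tau_{(i)} < \infty$, a contradiction. Hence
$\varepsilon_n \to 0$ along a subsequence of settled indices. The multipliers are bounded along it, so a further
subsequence of $(x^{n + 1}, y^n, \lambda^n)$ converges to a KKT triple.

Now let $a > 3/4$, and choose $\gamma$ with $1 / (2 a - 1) < \gamma < 2$. Consider a maximal run. By \eqref{eq:RBound}, its
first $\lceil \tau^{\gamma} \rceil$ indices (or all of them, if there are fewer) contribute at most
$C \tau^{\gamma / 2 - 1}$ to $R$. Its last index contributes at most $C / \tau$. Every other index satisfies
$n \ge \tau^{\gamma}$ and $\| r^{n + 1} \| \le \| w^n \| \le \varkappa_n$. These indices contribute at most
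$$
  \tau \sum_{n \ge \tau^{\gamma}} \varkappa_n^2 \le C \tau^{1 - \gamma (2 a - 1)}.
$$
All three exponents are negative. Hence $\sum_i R_i < \infty$, and by \eqref{eq:Total}
\begin{equation} \label{eq:Summable}
  \sum_{n \text{ settled}} \frac{\varepsilon_n^2}{\tau_n} < \infty.
\end{equation}

Suppose that $z \in K$ is not a KKT point. By \eqref{eq:Inclusions} and \eqref{eq:Settled}, there are a ball $V$ centred at
$z$ and $\sigma > 0$ such that $\varepsilon_n \ge \sigma$ for all large settled $n$ with $y^n \in V$. Then
\eqref{eq:Unsettled}, \eqref{eq:Settled} and \eqref{eq:Summable} give
$$
  \sum_{n \colon y^n \in V} \Big( \frac{1}{\tau_n} + \| s^n \| \Big) < \infty.
$$
Consequently, after a sufficiently late visit close to $z$, the sequence $\{ y^n \}$ cannot leave $V$. It follows that
$\sum_n 1 / \tau_n < \infty$, which contradicts Lemma~\ref{lem:Capture}.
\end{proof}

\begin{remark} \label{rem:Sharp}
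The range $0 < a \le 1$ in Theorem~\ref{thm:Main} cannot be enlarged. The case $a = 0$ is excluded by
Proposition~\ref{prop:Cycle} below. For $a > 1$ take $f(x) = x$, $g = 0$, $X = \mathbb{R}$, $Y = [-b, b]$, the constraint
$x = y$, and $y^0 = \lambda^0 = 0$. As long as the bound $-b$ is not reached, one has $\lambda^n = 0$,
$y^{n + 1} = y^n - 1 / \tau_n$ and $|w^n| = 1 / \tau_n$. By Step~3 the total displacement is at most
$\sum_n \varkappa_n + \beta / ((\beta - 1) \tau_0)$. If $b$ is greater than this number, the iterates converge to an
interior point of $Y$, which is not a KKT point.
\end{remark}

\subsection{Boundedness of the penalty parameter}
\label{subsect:Bounded}

A large penalty parameter slows the method down, so it is important that the updates stop near a well-behaved solution. We
use the following conditions on a KKT triple $(x^*, y^*, \lambda^*)$.
\begin{itemize}
\item[(B1)] The multiplier $\lambda^*$ is unique, and
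$\| x - x^* \| + \| y - y^* \| + \| \lambda - \lambda^* \| \le C \res(x, y, \lambda)$ for all
$(x, y, \lambda) \in X \times Y \times \mathbb{R}^l$ near the triple.

\item[(B2)] For some $\overline{\tau} > 0$ the point $(x^*, y^*)$ is a local minimiser on $X \times Y$ of the function
$f(x) + g(y) - \langle \lambda^*, A x + B y - c \rangle + \overline{\tau} \| A x + B y - c \|^2$.
\end{itemize}
For nonlinear programming problems with $C^2$ data, both conditions follow from the linear independence constraint
qualification and the second order sufficient condition, without strict complementarity (see, e.g.,
\cite{IzmailovSolodov}).

\begin{theorem} \label{thm:Bounded}
Let the assumptions of Theorem~\ref{thm:Main} hold with $3/4 < a < 1$. If some limit point is a KKT point satisfying
{\rm(B1)} and {\rm(B2)}, then the penalty parameter is increased only finitely many times. In particular,
$\varepsilon_n = O(n^{-a})$.
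\end{theorem}

\begin{proof}
Denote this limit point by $z^*$, and suppose that $\tau_n \to \infty$. By Lemma~\ref{lem:Uniform}(b) and the uniqueness of
$\lambda^*$, the multipliers of any sequence of KKT points converging to $z^*$ converge to $\lambda^*$. Hence, by (B1), $z^*$
is an isolated KKT point. The set $K$ consists of KKT points by Theorem~\ref{thm:Main}, and it is connected, since
$s^n \to 0$. Therefore $y^n \to z^*$ and $x^n \to z^*$.

For all large settled $n$ one has
\begin{equation} \label{eq:ErrorBound}
  \| x^{n + 1} - z^* \| + \| y^n - z^* \| + \| \lambda^n - \lambda^* \| \le C \varepsilon_n.
\end{equation}
Indeed, if $\lambda^n$ is close to $\lambda^*$, this is (B1). For the remaining large settled $n$ the left-hand side is
bounded, while $\varepsilon_n$ is bounded away from zero, because otherwise $z^*$ would have a second multiplier.

Condition (B2) gives $\ell_n \ge \varphi(z^*) - \| p^n - \lambda^* \| \| w^n \| - \overline{\tau} \| w^n \|^2$.
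Lemma~\ref{lem:Uniform}(a) and \eqref{eq:ErrorBound} give
$\ell_n \le \varphi(z^*) + \langle p^n - \lambda^n, y^n - z^* \rangle + C \varepsilon_n^2$. Thus
\begin{equation} \label{eq:EllBounds}
  - C \varepsilon_n^2 / \tau_n \le \ell_n - \varphi(z^*) \le C \varepsilon_n^2.
\end{equation}

Consider any run with large $\tau$. By \eqref{eq:ErrorBound} and the inequality
$\| \lambda^{k + 1} - \lambda^k \| \le \varepsilon_k$, the sum in \eqref{eq:ByParts} with $\lambda = \lambda^*$ is at most
$C \tau W$. Hence $R \le C (\varepsilon_m^2 + W) / \sqrt{\tau}$. Now \eqref{eq:Descent}, \eqref{eq:EllBounds} and
\eqref{eq:Monotone} yield
$$
  W \le C \varepsilon_m^2 + C \varepsilon_k^2 / \tau + 8 R \le C \varepsilon_m^2 + C W / \sqrt{\tau}.
$$
Therefore $W \le C \varepsilon_m^2$ for large $\tau$.

Let $\{ m, \ldots, k \}$ be a maximal run, and put $T_j = \sum_{n = j}^k \varepsilon_n^2 / \tau$. The last estimate, applied
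to the run $\{ j, \ldots, k \}$, reads $T_j \le C \tau (T_j - T_{j + 1})$. Consequently,
$T_k \le C \exp(- (k - m) / (C \tau))$. On the other hand, the test on Step~3 fails at $k$, so that
$T_k > \tau_0 \varkappa_k^2$. It follows that
\begin{equation} \label{eq:ShortStage}
  (k - m + 1) / \tau \le C \ln k.
\end{equation}

Let $n$ be a large index at which the test fails, and put $n' = \lfloor n / 2 \rfloor$. By \eqref{eq:Capture},
$\varkappa_n < \| w^n \| \le C (q^{n / 2} + 1 / \tau_{n'})$, whence $\tau_{n'} \le C n^a$. Thus at most $C \ln n$ stages meet
$\{ 0, \ldots, n' \}$, and all of them end no later than $n$. By \eqref{eq:Unsettled} and \eqref{eq:ShortStage},
$$
  \frac{n^{1 - a}}{C} \le \sum_{j = 0}^{n'} \frac{1}{\tau_j} \le C \ln^2 n.
$$
This is impossible for large $n$.
\end{proof}

\subsection{Semialgebraic problems}
\label{subsect:Semialgebraic}

Weak convexity excludes, for example, the capped $\ell_1$ penalty. For semialgebraic data it can be dropped by combining
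Lemma~\ref{lem:Capture} with the differential inclusion technique of \cite{BenaimHofbauerSorin,DavisEtAl}. We use the
following chain rule \cite[Theorem~5.8]{DavisEtAl}. If $f$ is locally Lipschitz continuous and semialgebraic, and
$z(\cdot)$ is an absolutely continuous curve, then for almost every $t$ one has
$(f \circ z)'(t) = \langle \xi, \dot{z}(t) \rangle$ for all $\xi$ from the Clarke subdifferential $\co \partial f(z(t))$.

\begin{theorem} \label{thm:Semialgebraic}
Let $f$, $g$, $X$ and $Y$ be semialgebraic, and let $0 < a \le 1$. Suppose that the sequence $\{ (x^{n + 1}, y^n) \}$
generated by Algorithm~\ref{alg:Main} is bounded and that its feasible limit points satisfy {\rm(A2)} and {\rm(A3)}. Then
either alternative {\rm(I)} of Theorem~\ref{thm:Main} holds, or every limit point is feasible and satisfies the KKT
conditions with $\partial f$ and $\partial g$ replaced by the Clarke subdifferentials.
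\end{theorem}

\begin{proof}
Cases 1 and 2 of the proof of Theorem~\ref{thm:Main} and statements (b), (c) of Lemma~\ref{lem:Uniform} do not use (A1).
Lemma~\ref{lem:Capture} uses statement (a) only through \eqref{eq:WeakForm} and its analogue for $g$, which follow from (A2)
and the boundedness of subgradients. Thus we may suppose that $K \ne \emptyset$ and $\tau_n \to \infty$, and use
Lemma~\ref{lem:Capture}, \eqref{eq:Unsettled} and \eqref{eq:Settled}.

Let $O \supset K$ be a finite union of open balls, on each of which the inequalities in (A2) hold. For
$z \in \Omega \cap O$ put
$$
  D(z) = \co \partial f(z) + \co \partial g(z) + N_X(z) + N_Y(z),
$$
and call $z$ critical, if $0 \in D(z)$. We have to show that all points of $K$ are critical. By (A2) the two normal cones
are convex, and they are orthogonal to the derivative of any curve in $\Omega$ passing through $z$. Hence, for every
absolutely continuous curve in $\Omega \cap O$ and almost every $t$,
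\begin{equation} \label{eq:Chain}
  (\varphi \circ z)'(t) = \langle \xi, \dot{z}(t) \rangle \qquad \forall \xi \in D(z(t)).
\end{equation}
The set of critical points is semialgebraic. It has finitely many connected components, and any two points of a component
are joined within it by an absolutely continuous curve. By \eqref{eq:Chain}, $\varphi$ has only finitely many critical
values.

Put $h^n = p^n - \lambda^n$ for settled $n$, and $h^n = 0$ otherwise. Write $s^n = - h^n / \tau_n + e^n$. For settled $n$ one
has $e^n = (\lambda^{n + 1} - \lambda^n) / \tau_n$, so the sum of $e^n$ over any run is $O(1 / \tau)$. The other terms are
absolutely summable by \eqref{eq:Unsettled}. Therefore the series $\sum_n e^n$ converges. Let
$t_n = \sum_{j < n} 1 / \tau_j$, which tends to infinity, and put $y(t) = y^n$, $h(t) = h^n$ for $t \in [t_n, t_{n + 1})$. The
function $h$ is bounded, and
$$
  \sup_{0 \le t \le 1} \Big\| y(T + t) - y(T) + \int_T^{T + t} h \Big\| \to 0 \quad \text{as } T \to \infty.
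$$

Take any sequence $T_j \to \infty$. Passing to a subsequence, we may suppose that $T_{j + 1} \ge T_j + 1$, that $y(T_j)$
converges, and that $h(T_j + \cdot)$ converges weakly in $L^2(0, 1)$. Then $y(T_j + \cdot)$ converges uniformly to a
Lipschitz curve $z(\cdot)$ in $K$, and the weak limit is $- \dot{z}$. The intervals $[t_n, t_{n + 1})$ with unsettled $n$ have
finite total length. Hence, for almost every $t$, only finitely many points $T_j + t$ fall into them, and all limit points
of $h(T_j + t)$ belong to the convex set $D(z(t))$. By Mazur's lemma, $- \dot{z}(t) \in D(z(t))$ almost everywhere, and
\eqref{eq:Chain} gives $(\varphi \circ z)' = - \| \dot{z} \|^2$. Writing $\psi(T) = \varphi(y(T))$ we obtain two facts:
\begin{itemize}
\item[(i)] $\limsup_{T \to \infty} \sup_{0 \le t \le 1} (\psi(T + t) - \psi(T)) \le 0$;
\item[(ii)] if $T_j \to \infty$, $y(T_j) \to z$ and $\liminf_j (\psi(T_j + 1) - \psi(T_j)) \ge 0$, then $z$ is critical.
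\end{itemize}

Suppose that the sequence $\{ \psi(j) \}_{j \in \mathbb{N}}$ does not converge. Then there is a noncritical value $\gamma$
such that $\psi(j) \le \gamma < \psi(j + 1)$ for infinitely many $j$. By (i), $\psi(j) \to \gamma$ along these indices, and
by (ii) the value $\gamma$ is critical, a contradiction. Thus $\{ \psi(j) \}$ converges, and by (i) so does $\psi(T)$ as
$T \to \infty$. Now (ii) shows that every point of $K$ is critical.
\end{proof}

\section{Penalty updates: the distance between ellipsoids}
\label{sect:Ellipsoids}

We now turn to the problem considered in \cite{Dolgopolik}. Let $d \ge 2$, and let two ellipsoids in $\mathbb{R}^d$ be given
by the inequalities $\| S_i (x - z_i) \| \le 1$, $i \in \{ 1, 2 \}$, with symmetric positive definite matrices $S_i$. In
\cite{Dolgopolik} the distance between their boundaries is sought by applying \eqref{eq:ADMM} to the problem
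$$
  \min_{(x, y)} \: \frac{1}{2} \| x_1 - x_2 \|^2 \quad \text{subject to} \quad
  S_i x_i - y_i = S_i z_i, \quad \| y_i \| = 1, \quad i \in \{ 1, 2 \}.
$$
Taking $S_i (x_i - z_i)$ as the new variable $x_i$ one obtains problem \eqref{prob:General} with the constraint $x = y$,
where $X = \mathbb{R}^{2d}$, the set $Y$ is the product of two unit spheres, $g = 0$, and
$$
  f(x) = \frac{1}{2} \big\| S_1^{-1} x_1 - S_2^{-1} x_2 + z_1 - z_2 \big\|^2.
$$
Write $\nabla f(x) = H x + h$ and $L = \| H \|$. The matrix $H$ is positive semidefinite. The KKT points are the critical
points of $f$ on the manifold $Y$. With $\proj_Y$ denoting the projection onto $Y$, the iterates satisfy
\begin{equation} \label{eq:EllIter}
  p^n = \nabla f(x^{n + 1}), \qquad y^{n + 1} \in \proj_Y(y^n - p^n / \tau_n), \qquad
  \lambda^{n + 1} = p^n + \tau_n s^n.
\end{equation}
The difference $p^{n + 1} - p^n$ equals both $H (w^{n + 1} - w^n + s^n)$ and $\tau_n s^n - \tau_{n + 1} w^{n + 1}$. Therefore
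\begin{equation} \label{eq:Recursion}
  (\tau_{n + 1} I + H) w^{n + 1} = H w^n + (\tau_n I - H) s^n.
\end{equation}

\subsection{Analysis of the method}

The boundedness of the multipliers, which is assumed in \cite[Proposition~1]{Dolgopolik}, holds for every nondecreasing
sequence of penalty parameters.

\begin{lemma} \label{lem:EllBounded}
Let $y^0 \in Y$ and let $\{ \tau_n \}$ be nondecreasing. Then $\| x^{n + 1} \| + \| \lambda^n \| \le C$ and
$\| w^n \| + \| s^n \| \le C / \tau_n$ for all $n$. The constant depends only on the ellipsoids, on $\lambda^0$, and on a
positive lower bound for $\tau_0$.
\end{lemma}

\begin{proof}
One has $w^0 = (\tau_0 I + H)^{-1} (\lambda^0 - \nabla f(y^0))$, and \eqref{eq:Recursion} gives
$$
  \| w^{n + 1} \| \le \frac{L}{L + \tau_0} \| w^n \| + \| s^n \|.
$$
Since $Y$ is bounded, so are $w^n$, $x^{n + 1}$ and $p^n$. By \eqref{eq:EllIter}, $\| s^n \| \le 2 \| p^n \| / \tau_n$ and
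$\| \lambda^{n + 1} \| \le 3 \| p^n \|$. Finally, $w^n = (\lambda^n - p^n) / \tau_n$.
\end{proof}

All feasible points of the problem are regular, and Lemma~\ref{lem:EllBounded} rules out alternative (I). Hence
alternative (II) of Theorem~\ref{thm:Main} holds for all $0 < a \le 1$, even with a constant growth factor. Each update of
$\tau_n$ requires a new Cholesky decomposition in the implementation from \cite{Dolgopolik}. It is therefore useful that for
small $a$ the number of updates is finite without any nondegeneracy assumption.

\begin{theorem} \label{thm:Ellipsoids}
Let $0 < a < 1/2$. For every pair of ellipsoids and every choice of the other parameters, Algorithm~\ref{alg:Main} increases
the penalty parameter only finitely many times, and $\varepsilon_n = O(n^{-a})$. The sequence
$\{ (x^{n + 1}, y^n, \lambda^n) \}$ is bounded, and all its limit points are KKT triples.
\end{theorem}

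\begin{proof}
By Lemma~\ref{lem:EllBounded} and \eqref{eq:Inclusions}, it suffices to prove the first assertion. Suppose that
$\tau_n \to \infty$, and let $n$ be large. Put $e_n = \tau_n \| s^n \| + \| w^n \|$. By \eqref{eq:Recursion},
\begin{equation} \label{eq:NextW}
  \tau_{n + 1} \| w^{n + 1} \| \le \| (\tau_{n + 1} I + H) w^{n + 1} \| \le L \| w^n \| + \tau_n \| s^n \| \le C e_n.
\end{equation}
In particular, $\| w^{n + 1} \|^2 \le \| w^n \|^2 / 8 + 2 \| s^n \|^2$. The projection in \eqref{eq:EllIter} gives
$\langle p^n, s^n \rangle \le - \tau_n \| s^n \|^2 / 2$. Since $\nabla f(y^n) = p^n - H w^n$, it follows that
$$
  f(y^{n + 1}) - f(y^n) \le - \Big( \frac{\tau_n}{2} - L \Big) \| s^n \|^2 + \frac{L}{2} \| w^n \|^2.
$$
Hence the numbers $V_n = f(y^n) + L \| w^n \|^2$ satisfy
\begin{equation} \label{eq:VDecrease}
  V_n - V_{n + 1} \ge \Big( \frac{\tau_n}{2} - 3 L \Big) \| s^n \|^2 + \frac{3 L}{8} \| w^n \|^2
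  \ge \frac{e_n^2}{C \tau_n}.
\end{equation}
Let $V_*$ be their limit, and put $\Delta_n = V_n - V_*$. By Lemma~\ref{lem:EllBounded}, $f(y^n) \to V_*$.

Denote by $\grad f$ the gradient of $f$ on the compact analytic manifold $Y$. By the \L{}ojasiewicz inequality
\cite{Lojasiewicz}, each point $y^* \in Y$ has a neighbourhood in which
$|f(y) - f(y^*)|^{\vartheta} \le C \| \grad f(y) \|$ for some $\vartheta \in (0, 1)$. Covering the level set
$\{ y \in Y \mid f(y) = V_* \}$ by finitely many such neighbourhoods, one gets $|f(y) - V_*| \le C \| \grad f(y) \|$ whenever
$f(y)$ is close to $V_*$. The vector $\lambda^{n + 1}$ is normal to $Y$ at $y^{n + 1}$, and
$$
  \nabla f(y^{n + 1}) - \lambda^{n + 1} = - (\tau_{n + 1} I + H) w^{n + 1}.
$$
Therefore \eqref{eq:NextW} implies $\Delta_{n + 1} \le C e_n$.

By \eqref{eq:VDecrease}, $\Delta_n \ge \Delta_{n + 1} + \Delta_{n + 1}^2 / (C \tau_n)$. As long as $\Delta_{n + 1} > 0$, this
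gives $1 / \Delta_{n + 1} - 1 / \Delta_n \ge 1 / (C \tau_n)$. Since $\{ \tau_n \}$ is nondecreasing, in all cases
$\Delta_n \le C \tau_n / n$. Now \eqref{eq:VDecrease} yields $e_n \le C \tau_n / \sqrt{n}$, and \eqref{eq:NextW} yields
$\| w^{n + 1} \| \le C / \sqrt{n}$. Because $a < 1/2$, the test on Step~3 is passed for all large $n$, a contradiction.
\end{proof}

\subsection{Analysis of the earlier penalty updating rules}

Both rules from \cite{Dolgopolik} have parameters $\eta \in (0, 1)$ and $\beta > 1$, and choose
$\tau_{n + 1} \in \{ \tau_n, \beta \tau_n \}$. The first one increases the penalty parameter at $n \ge 1$ unless
$\| w_i^n \| \le \eta \| w_i^{n - 1} \|$ and $\| r_i^{n + 1} \| \le \eta \| r_i^n \|$ for both $i$. Like Powell's rule, it has
the property
\begin{equation} \label{eq:Powell}
  \tau_{n + 1} \in \{ \tau_n, \beta \tau_n \}, \quad \text{and} \quad
  \tau_{n + 1} = \beta \tau_n \text{ whenever } n \ge 1 \text{ and } \| r^{n + 1} \| > \eta \| r^n \|.
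\end{equation}

Put $\mu_i(y) = \langle \nabla_i f(y), y_i \rangle$, where $\nabla_i$ is the gradient in the $i$-th block. These analytic
functions do not vanish identically on $Y$, since, for example,
$\mu_1(y_1, y_2) + \mu_1(- y_1, y_2) = 2 \| S_1^{-1} y_1 \|^2$. The function $f$ is not constant on $Y$, since its bilinear
term is nonzero. Hence the assumptions of the next proposition hold for almost every $y^0 \in Y$.

\begin{proposition} \label{prop:Powell}
Fix the ellipsoids, $\eta$, $\beta$, $\lambda^0$, and a point $y^0 \in Y$ that is not a KKT point and satisfies
$\mu_1(y^0) \mu_2(y^0) \ne 0$. For every sufficiently large $\tau_0$ and every rule satisfying \eqref{eq:Powell}, the sequence
$\{ (x^n, y^n, \lambda^n) \}$ converges, $\tau_n \to \infty$, and $\sup_n \| y^n - y^0 \| \le C / \tau_0$, where $C$ does not
depend on $\tau_0$. The limit is feasible, but it is not a KKT point.
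\end{proposition}

\begin{proof}
Let $\tau_0 \ge 1$. By Lemma~\ref{lem:EllBounded}, all constants below are independent of $\tau_0$. The vector
$\lambda_i^{n + 1}$ is parallel to $y_i^{n + 1}$, and by \eqref{eq:EllIter}
$$
  \langle \lambda_i^{n + 1}, y_i^{n + 1} \rangle = \langle p_i^n, y_i^{n + 1} \rangle + \frac{\tau_n}{2} \| s_i^n \|^2
  = \mu_i(y^{n + 1}) + O(1 / \tau_n).
$$
Thus $\lambda_i^{n + 1} = \mu_i(y^{n + 1}) y_i^{n + 1} + O(1 / \tau_n)$. Consequently, the numbers
$\sigma_n = \| \lambda^{n + 1} - \lambda^n \| = \tau_n \| r^{n + 1} \|$ satisfy $\sigma_n \le C / \tau_{n - 1}$ for $n \ge 1$.

If $n \ge 2$ and $\tau_{n - 1} = \tau_{n + 1}$, then \eqref{eq:Powell} gives $\sigma_n \le \eta \sigma_{n - 1}$. Among the other
indices $n \ge 2$, at most two correspond to each value of $\tau_{n - 1}$, and these values grow geometrically. Therefore
$\sum_{n \ge 1} \sigma_n \le C / \tau_0$. It follows that $\lambda_i^n$ converges and, for $n \ge 1$, stays within
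$C / \tau_0$ of the nonzero vector $\mu_i(y^0) y_i^0$.

For large $\tau_0$ the point $y_i^n = \pm \lambda_i^n / \| \lambda_i^n \|$ thus lies within $C / \tau_0$ of $y_i^0$ or of
$- y_i^0$. Since $\| s^n \| \le C / \tau_0$, it always lies near $y_i^0$, and so it converges. Also $r^n \to 0$, hence $x^n$
has the same limit. The set of KKT points is closed, so for large $\tau_0$ the limit does not belong to it. Finally,
$w^n \to 0$. If $\{ \tau_n \}$ were bounded, one would have $\varepsilon_n \to 0$, and the limit would be a KKT point.
\end{proof}

Scaling both ellipsoids by a factor $t$ multiplies $f$ by $t^2$. It has the same effect on $(x^n, y^n)$ as dividing $\tau_0$
and $\lambda^0$ by $t^2$. Hence, for $\lambda^0 = 0$ and any fixed $\tau_0$, the failure occurs on all sufficiently small
copies of the given pair of ellipsoids.

The second, heuristic, rule of \cite{Dolgopolik} increases the penalty parameter only if, in addition to a failed decrease
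test, the residual is at least $\varkappa$, where $\varkappa > 0$ is fixed. In particular, it makes no update when
$\| r^n \| < \varkappa$. By Lemma~\ref{lem:EllBounded} it makes only finitely many updates, and so it avoids the failure just
described. However, no value of $\varkappa$ makes it convergent in general.

\begin{proposition} \label{prop:Cycle}
Let $d = 2$. For any $\tau_0 > 0$ and $\varkappa > 0$ there are a nonempty open set of pairs of nested ellipses and a nonempty
open set of starting points $(y^0, \lambda^0) \in Y \times \mathbb{R}^4$ with the following property. The iterates
\eqref{eq:ADMM} with $\tau_n \equiv \tau_0$ satisfy $\| w^n \| < \varkappa$ and $\| r^{n + 1} \| < \varkappa$ for all $n$, and
none of their limit points is a KKT point. Consequently, on these data both the heuristic rule and
Algorithm~\ref{alg:Main} with $a = 0$ fail.
\end{proposition}

\begin{proof}
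By scaling we may suppose that $\tau_0 = 1$. Put $v^n = x^{n + 1} - \lambda^n$. As long as both blocks of $v^n$ are nonzero,
$$
  y^{n + 1} = \proj_Y(v^n), \qquad \lambda^{n + 1} = y^{n + 1} - v^n, \qquad v^{n + 1} = v^n + w^{n + 1} = T(v^n),
$$
where
$$
  T(v) = v - \proj_Y(v) + (I + H)^{-1} \big( 2 \proj_Y(v) - v - h \big).
$$
The map $T$ depends continuously on $v$ and on the data $(S_1^{-1}, S_2^{-1}, z_1 - z_2)$.

Choose $b, t_* > 0$ with $b^2 + t_*^2 = (2 / 7)^2$, where $t_*$ is small and $5 t_* < \varkappa$. Consider the limiting data
$$
  S_1^{-1} = 0, \qquad S_2^{-1} = \diag(1, \sqrt{3}), \qquad z_1 - z_2 = (b, 0),
$$
for which the first ellipse degenerates to an interior point of the second one. Then $H = \diag(0, 0, 1, 3)$ and
$h = (0, 0, - b, 0)$. On the two blocks $v_1$ and $v_2 = (\alpha, t)$ the map $T$ acts separately:
$$
  v_1 \mapsto \frac{v_1}{\| v_1 \|}, \qquad
  (\alpha, t) \mapsto \bigg( \frac{\alpha + b}{2}, \: t \Big( \frac{3}{4} - \frac{1}{2 \sqrt{\alpha^2 + t^2}} \Big) \bigg).
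$$
The second map interchanges the points $(b, \pm t_*)$. Its Jacobian matrix at these points is lower triangular, with
diagonal entries $1/2$ and $- 1 + (7 / 2)^3 t_*^2 / 2$. For small $t_*$ this orbit of period two is therefore attracting.

Let $\mathcal{A}$ be the product of the unit circle and this orbit. It follows that $\mathcal{A}$ has arbitrarily small
compact neighbourhoods that $T$ maps into their interiors. Along the orbits in $\mathcal{A}$ one has $\lambda_1 = 0$ and
$\lambda_2 = (5 / 2) v_2$, so that $\| w \| = 2 t_*$ and $\| r \| = 5 t_*$. Moreover, for $v \in \mathcal{A}$ and
$y = \proj_Y(v)$ the vectors
$$
  y_2 = \frac{7}{2} (b, \pm t_*), \qquad \nabla_2 f(y) = \frac{7}{2} \Big( \frac{5}{7} b, \pm 3 t_* \Big)
$$
are not parallel. Hence $\proj_Y(\mathcal{A})$ contains no KKT point.

Fix a neighbourhood $\mathcal{U}$ as above, so small that $\proj_Y(\mathcal{U})$ contains no KKT point and that the
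residuals of the step from any $v \in \mathcal{U}$ to $T(v)$ are less than $\varkappa$. By compactness, these properties and
the inclusion $T(\mathcal{U}) \subset \operatorname{int} \mathcal{U}$ persist under small perturbations of the data. Such
perturbations include a nonempty open set of pairs of nondegenerate nested ellipses.

Finally, take $v \in \mathcal{A}$ and let $(y^0, \lambda^0)$ be close to $(\proj_Y(v), \proj_Y(v) - v)$. By continuity, for
all sufficiently small perturbations one has $v^0 \in \mathcal{U}$, $\| w^0 \| < \varkappa$ and $\| r^1 \| < \varkappa$. Then
$v^n \in \mathcal{U}$ for all $n$, which proves the proposition.
\end{proof}

\section{Conclusions}

We showed that a penalty updating rule alone gives the two-block ADMM guarantees of the kind known for safeguarded
augmented Lagrangian methods, with no smooth block and no assumption on the multipliers. The results require coupling
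matrices of full column rank, exact solutions of the subproblems, bounded primal iterates, and regularity of the feasible
limit points. The speed at which the infeasibility threshold decreases is essential. A fixed threshold can leave the method
oscillating, while a summable threshold or a linear decrease test can stop it at a nonstationary point. In particular,
neither rule from \cite{Dolgopolik} is convergent in general for the distance between the boundaries of ellipsoids, whereas
the new rule with $0 < a < 1/2$ always drives the KKT residual of this problem to zero. Our results concern stationarity and
not global optimality. Complexity bounds in the general case and the numerical performance of the rule remain to be studied.

\end{document}
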